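# Computational Thresholds and Warm Starts for Tensor SVD under Heteroskedastic and Dependent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of an order-$k$ tensor of side $p$ and multilinear rank at most $r$ from one observation whose noise has unknown covariance. Let $\lambda$ be the smallest nonzero singular value of the unfoldings of the signal. For sub-Gaussian noise with arbitrary dependence, we give a polynomial-time estimator with squared error $O(pr+r^k)$ once $\lambda^2$ exceeds a constant multiple of
$$\min_{2\le j\le k}\ \max\{p^{k/2}r^{j/2-1},\ p^{k-j}r^{j-1}\}.$$
A lower bound for polynomial tests of polylogarithmic degree matches this threshold up to logarithmic factors.

When the noise entries are independent, with arbitrary unknown variances, a recursively centered Gram matrix attains the white-noise threshold $\lambda^2\asymp p^{k/2}$ for every $r\le\sqrt p$. In this range and for every $k\ge4$, dependence therefore raises the threshold by a power of the rank, while unequal variances do not. Neither upper bound involves incoherence, a condition number or a logarithmic factor.

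## 1. Introduction

Tensor SVD is the problem of recovering a tensor of low multilinear rank from a noisy copy. It is well understood for white Gaussian noise. In order three, a spectral start followed by higher-order orthogonal iteration attains the minimax risk when $\lambda^2\gtrsim p^{3/2}$ and $r\lesssim\sqrt p$, and weaker signals are believed to be computationally out of reach [16, 21].

That spectral start relies on the expected Gram matrix of the noise being a multiple of the identity. With unknown covariance, the Gram matrix can have a bias of order $p^{k-1}$, far above the signal level $p^{k/2}$. Tang, Chhor, Klopp, Tsybakov and Zhang [18, Section 5.3] pose the problem of finding the optimal computational threshold for tensor estimation, both in their multinomial model and more generally under heteroskedastic and dependent noise. We address the general question for sub-Gaussian noise.

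Fix $k\ge3$ and let $p\ge2$. We observe
$$Y=X+Z\in(\mathbb R^p)^{\otimes k},\qquad \mathbb E e^{\langle Z,T\rangle}\le e^{\|T\|^2/2}\quad\text{for all }T. \tag{1}$$
Here $\|\cdot\|$ is the Frobenius norm. Condition (1) includes every Gaussian law $N(0,\Sigma)$ with $\Sigma\preceq I$.

Let $\mathcal M_i(X)\in\mathbb R^{p\times p^{k-1}}$ be the mode-$i$ unfolding. Its rank is $r_i\le r\le p$, and $P_i$ is the projector onto its column space. The signal strength is
$$\lambda=\lambda(X)=\min_i\sigma_{r_i}(\mathcal M_i(X)).$$

**Assumptions and regimes.** The ranks and the noise normalization in (1) are known, while the law of $Z$ is not. Constants $C,c>0$ depend only on $k$. Polynomial time means polynomially many arithmetic operations, SVDs and semidefinite programs of polynomial size, all treated as exact. Put
$$a_j=p^{k/2}r^{j/2-1},\qquad b_j=p^{k-j}r^{j-1},\qquad \theta^2=\min_{2\le j\le k}\max\{a_j,b_j\}.$$
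The $a_j$ are nondecreasing, the $b_j$ are nonincreasing, and $a_k\ge b_{k-1}$. Hence
$$\theta^2\ \ge\ \varphi:=\max\{p^{k/2},\,pr^{k-2}\}\ \ge\ \max\{pr,\,r^{k-1}\}. \tag{2}$$

| Result | Noise | Signal scale | Output |
|---|---|---|---|
| Theorem 3.5 | any law satisfying (1) | $\lambda^2\ge C\theta^2$ | squared error $O(pr+r^k)$ |
| Theorem 4.2 | (1), independent entries | $\lambda^2\ge C\varphi$ | the same, by spectral steps only |
| Theorem 5.1 | Gaussian, $\frac14I\preceq\Sigma\preceq\frac34I$ | $\lambda^2\le c\theta^2D^{-k/2}$ | degree-$D$ tests fail |

**Summary of results.** Local refinement is insensitive to dependence, so the threshold is determined by the warm start. For dependent noise we build the start from convex relaxations that impose the rank constraint on $j$ modes and ignore it on the others. Ignoring these modes costs $b_j$, and relaxing the remaining constraints costs $a_j$. The lower bound produces the same two sequences. Up to signal level $b_{j-1}$, the noise covariance can cancel every second-moment marginal of the signal on fewer than $j$ modes. What remains is invisible to low-degree polynomials up to level $a_j$.

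> **Informal main theorem.** Under unknown dependent noise, the computational threshold of tensor SVD is $\lambda^2=\theta^2$, up to logarithms and in the low-degree sense, for every order and every $r\le p/\operatorname{polylog}p$. Under independent heteroskedastic noise, the white-noise threshold $p^{k/2}$ is attainable for all $r\le\sqrt p$. Both estimators work for arbitrary singular subspaces and condition numbers.

**Related work.** The closest benchmark is the white-noise theorem of Zhang and Xia [21]. Our local analysis adapts theirs. We write it as an affine recursion, separate from the initializer, as Xiang and Zhang [19] do for rank one. Identically distributed heavy-tailed noise is treated in [2, 19]. Existing spectral methods for unequal variances delete or impute the diagonal of a Gram matrix, which requires incoherent subspaces [1, 10, 20, 22]. They do not cover arbitrary dependence.

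For rank one, the exponent in our upper bound can be obtained from two known ideas. One is the sum-of-squares certificate of Hopkins, Shi and Steurer [12], whose Cauchy–Schwarz step for odd orders we use. The other is the transfer of Gaussian certificates to sub-Gaussian data through Talagrand's comparison theorem, as in Diakonikolas, Hopkins, Pensia and Tiegel [6]. Our contributions are the dependence on the rank, the recovery of every singular direction at that scale, the matching lower bound, and the faster threshold under independence.

Several other ingredients have precedents. Denoising through the Gaussian width of a relaxation follows [4]. Our coarse fit resembles the head-and-tail iteration of [11], and the correction step uses an energy decrement as in [8]. The moment comparison in Lemma 3.1 follows Haagerup and Thorbjørnsen [9] and Pisier [17]. The lower bound uses the low-degree method [14] and is a form of quiet planting [3]. A related gap between fragile and robust algorithms occurs in sparse PCA [7].

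**Organization.** Section 2 gives the local theory. Sections 3 and 4 construct the two warm starts, and Section 5 states the lower bound. Section 6 works out the low orders. Appendices A–D contain the proofs for Sections 2–5, in that order.

## 2. Fixed-order local theory

### 2.1 Noise contractions

For a set $\mathcal S$, let $w(\mathcal S)=\mathbb E\sup_{T\in\mathcal S}\langle G,T\rangle$, where $G$ is standard Gaussian. Set $d=\min\{p,2r\}$.

**Lemma 2.1 (Uniform contractions).** Let $Z$ have order at most $k$ and satisfy (1), and let $K$ be a set of its modes. Replace $\mathbb R^p$ by $\mathbb R^d$ in these modes, and let $\mathcal S=-\mathcal S$ lie in the unit ball of the resulting space. With probability at least $1-e^{-u}$,
$$\sup_{B_i\in\mathbb R^{p\times d},\ \|B_i\|_{\rm op}\le1}\ \sup_{T\in\mathcal S}\ \langle Z\times_{i\in K}B_i^\top,T\rangle\le C\big(w(\mathcal S)+\sqrt{|K|pd}+\sqrt u\big).$$

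*See Appendix A.1.*

For a tuple of matrices, write $A_{-i}=\bigotimes_{l\ne i}A_l$. Define
$$\xi_0=\max_i\|\mathcal M_i(Z)P_{-i}\|_{\rm op},\qquad \xi=\max_i\sup_A\|\mathcal M_i(Z)A_{-i}\|_{\rm op},\qquad \omega(Z)=\sup_T\langle Z,T\rangle.$$
Here each $A_l\in\mathbb R^{p\times p}$ has rank at most $2r$ and operator norm at most one. The tensor $T$ has norm at most one and rank at most $2r$ in every mode.

**Proposition 2.2.** Under (1), with probability at least $1-e^{-p}$,
$$\xi_0^2\le C(p+r^{k-1}),\qquad \xi^2\le C(pr+r^{k-1}),\qquad \omega(Z)^2\le C(pr+r^k).$$

*See Appendix A.2.*

### 2.2 The affine recursion

A *warm start* is a tuple of orthogonal projectors $Q_i$ of rank at most $2r$ such that $P_iQ_iP_i\succeq\frac12P_i$ for every $i$. Given a tuple $Q^t$, let $Q_i^{t+1}$ project onto the top $r_i$ left singular vectors of $\mathcal M_i(Y)Q^t_{-i}$. Put
$$\varepsilon_t=\max_i\|(I-Q_i^t)\mathcal M_i(X)\|_{\rm op},\qquad L=2^{(k+1)/2}.$$

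**Theorem 2.3 (Local recursion).** Suppose that $Q^0$ is a warm start, possibly dependent on $Y$, and that $\lambda\ge2kL\xi$. Then $\varepsilon_1\le L\xi$, and for all $t\ge1$,
$$\varepsilon_{t+1}\le L\xi_0+\tfrac12\varepsilon_t,\qquad \|Q_i^t-P_i\|_{\rm op}\le\frac{\varepsilon_t}{\lambda},\qquad \big\|(\otimes_iQ_i^t)Y-X\big\|\le\omega(Z)+k\sqrt r\,\varepsilon_t.$$

*See Appendix A.3.*

In particular, $\varepsilon_t\le2L\xi_0+2^{1-t}L\xi$. Take $t=\lceil\log_2p\rceil$, $\widehat P_i=Q_i^t$ and $\widehat X=(\otimes_i\widehat P_i)Y$. On the event of Proposition 2.2,
$$\max_i\|\widehat P_i-P_i\|_{\rm op}\le\frac{C\sqrt{p+r^{k-1}}}{\lambda},\qquad \|\widehat X-X\|^2\le C(pr+r^k). \tag{3}$$
The quantity $pr+r^k$ is the order of the number of parameters. For $k=3$ and $r\le\sqrt p$, the rates in (3) are the white-noise minimax rates of [21].

## 3. Warm starts under dependent noise

### 3.1 Relaxations of low multilinear rank

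Colons denote Wick products of Gaussian variables, applied entrywise to matrices.

**Lemma 3.1 (Kronecker chaos).** Let $(G_e)$ be finitely many independent standard Gaussian $n\times n$ matrices. For $\nu\le4$ and any coefficient array $\alpha$,
$$\mathbb E\Big\|\sum_{e_1,\dots,e_\nu}\alpha_{e_1\dots e_\nu}:\!G_{e_1}\otimes\cdots\otimes G_{e_\nu}\!:\Big\|_{\rm op}\le Cn^{\nu/2}\|\alpha\|.$$

*See Appendix B.1.*

**Proposition 3.2 (Relaxations and their widths).** Let $1\le q\le k$, $1\le m\le p$ and $N\ge1$. There is a compact symmetric convex subset $\mathcal K_{q,m,N}$ of the unit ball of $(\mathbb R^p)^{\otimes q}\otimes\mathbb R^N$ with the following properties.

1. It contains every unit tensor of rank at most $m$ in each of the first $q$ modes.
2. Linear optimization over it is a semidefinite program of size polynomial in $Np^q$.
3. Its squared width is at most $Cm(N+p)$ if $q=1$. If $q\ge2$, then
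$$w(\mathcal K_{q,m,N})^2\le C\big(Nm^q+\sqrt{Np^q}\,m^{q/2}\big).$$

*See Appendix B.2.*

### 3.2 Subset-indexed tests

Fix $j$ attaining the minimum in the definition of $\theta$. Let $V=(V_i)$, where each $V_i\in\mathbb R^{p\times d}$ has orthonormal columns. For a nonempty $F\subseteq[k]$, set
$$q=\min\{|F|,j\},\qquad N=p^{|F|-q}d^{\,k-|F|}.$$
Consider tensors with side $p$ in the modes of $F$ and side $d$ elsewhere. Keep the first $q$ modes of $F$ and merge all other modes into one of size $N$. With this identification, define
$$\mathcal T_{F,m}(V)=\{T\times_{i\notin F}V_i:\ T\in\mathcal K_{q,m,N}\}.$$
This set lies in the unit ball. It contains every unit tensor whose mode-$i$ column space has dimension at most $m$ for $i\in F$ and lies in the range of $V_i$ for $i\notin F$. For $F=[k]$ it does not depend on $V$.

Let $\mathcal F(\Delta)$ be the event that $\|Z\|\le\Delta p^{k/2}$ and
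$$\sup_{T\in\mathcal T_{F,m}(V)}|\langle Z,T\rangle|\le\Delta\sqrt m\qquad\text{for all }F\ne\varnothing,\ 1\le m\le d,\text{ and }V.$$

**Proposition 3.3.** There is $C_1=C_1(k)$ such that, under (1), $\mathbb P\{\mathcal F(C_1\theta)\}\ge1-e^{-p}$.

*See Appendix B.3.*

### 3.3 The initializer

Let $H_r(A)$ be the truncated higher-order SVD, which projects each mode of $A$ onto its top $r$ singular vectors. Given $Y$, $r$ and $\Delta$, proceed as follows.

1. **Coarse fit.** Set $A=H_r(Y)$. Repeat the following $\lceil k\log_2p\rceil$ times. Maximize $\langle Y-A,T\rangle$ over $T\in\mathcal T_{[k],d}$, with maximizer $T$ and value $v$, and replace $A$ by $H_r(A+vT)$.
2. **Corrections.** Let $V_i$ hold the top $d$ left singular vectors of $\mathcal M_i(A)$. Look for $F\ne\varnothing$, $m\le r$ and $T\in\mathcal T_{F,m}(V)$ with $\langle Y-A,T\rangle>2\Delta\sqrt m$. If they exist, replace $A$ by $A+\Delta\sqrt m\,T$ and repeat this step, at most $(31k)^2r$ times.
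3. **Output.** Return $Q_i=V_iV_i^\top$.

The coarse fit has squared error $O(r\Delta^2)$. When $\lambda\asymp\Delta$, this still allows a fixed fraction of the singular directions to be lost. The corrections recover them: $m$ lost directions carry energy of order $m\lambda^2$, while the tests at rank $m$ see noise energy only $m\Delta^2$.

**Proposition 3.4 (Deterministic entry).** On $\mathcal F(\Delta)$, the final tensor satisfies $\|A-X\|\le31k\Delta\sqrt r$, whatever the value of $\lambda$. If also $\lambda\ge C\Delta$, the output is a warm start.

*See Appendix B.4.*

**Theorem 3.5 (Dependent noise).** Assume (1) and $\lambda^2\ge C\theta^2$. Run the initializer with $\Delta=C_1\theta$, followed by $\lceil\log_2p\rceil$ local sweeps. This takes polynomial time, and (3) holds with probability at least $1-2e^{-p}$.

*See Appendix B.5.*

## 4. Warm starts under independent heteroskedastic noise

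With independent entries, the bias of the Gram matrix is diagonal. Deleting the diagonal also deletes any signal aligned with the coordinate axes. We instead estimate the noise energy of each slice by denoising that slice, which is the same problem in one lower order.

Define a denoiser $\mathcal D_m$ for tensors of order $m$, starting with $\mathcal D_1(y)=y$. Let $Y'$ have order $m\ge2$, and let $Y'_{i,a}$ be its slice with index $a$ in mode $i$. Form
$$\widehat G_i=\mathcal M_i(Y')\mathcal M_i(Y')^\top-\operatorname{diag}\Big(\big\|Y'_{i,a}-\mathcal D_{m-1}(Y'_{i,a})\big\|^2\Big)_{a\le p}.$$
Let $Q_i$ project onto the eigenvectors of the $r$ largest eigenvalues of $\widehat G_i$, and set $\mathcal D_m(Y')=(\otimes_iQ_i)Y'$.

**Proposition 4.1.** Assume (1) with independent entries. With probability at least $1-e^{-p}$, the projectors computed by $\mathcal D_k(Y)$ satisfy
$$\max_i\|(I-Q_i)\mathcal M_i(X)\|_{\rm op}^2\le C\varphi.$$

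*See Appendix C.1.*

**Theorem 4.2 (Independent noise).** Assume (1) with independent entries and $\lambda^2\ge C\varphi$. These projectors, followed by $\lceil\log_2p\rceil$ local sweeps, achieve (3) in polynomial time with probability at least $1-2e^{-p}$.

*See Appendix C.2.*

For $r\le\sqrt p$ we have $\varphi=p^{k/2}$, the conjectured barrier for rank one in white noise [14, 21]. That barrier carries over to rank $r$, because one can append $r-1$ known components on extra coordinates.

## 5. A matching low-degree lower bound

**Theorem 5.1.** Let $D\ge2$, $0<\eta\le\frac12$ and $0<\lambda_0^2\le c\eta\,\theta^2D^{-k/2}$. There is a prior on pairs $(X,\Sigma)$ under which $X$ has multilinear rank $(r,\dots,r)$,
$$\tfrac14I\preceq\Sigma\preceq\tfrac34I,\qquad \Pr\{\lambda(X)\ge\lambda_0\}\ge0.99,$$
and the following holds. Let $\mathbb P$ be the resulting mixture of the laws $N(X,\Sigma)$, and let $\mathbb Q=N(0,\frac12I)$. Every polynomial $f$ of degree at most $D$ satisfies
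$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le\eta\sqrt{\operatorname{Var}_{\mathbb Q}f}.$$

*See Appendix D.1.*

**Proposition 5.2 (Estimation implies testing).** Suppose also that $\lambda_0^2\ge C(p+r^{k-1})$. Consider an estimator that returns rank-$r$ projectors. Suppose that $\max_i\|\widehat P_i-P_i\|_{\rm op}\le\frac12$ with probability at least $0.9$ whenever $\lambda(X)\ge\lambda_0$ and the noise is Gaussian and satisfies (1). Then one call to the estimator gives a test between $\mathbb P$ and $\mathbb Q$ whose two error probabilities sum to at most $0.11+2e^{-p}$.

*See Appendix D.2.*

By (2), for fixed $\eta$ the two conditions on $\lambda_0$ are compatible whenever $D^{k/2}\le c\min\{\sqrt p,\,p/r\}$. Theorem 5.1 is unconditional as a statement about polynomials. Its extension to all efficient algorithms rests on the low-degree heuristic [14] and is not proved here.

## 6. Low orders and scale accounting

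Evaluating the minimum over $j$ gives the following values.

| Order | Dependent noise, $\theta^2$ | Independent noise, $r\le\sqrt p$ |
|---|---|---|
| 3 | $\max\{p^{3/2},\,pr\}$ | $p^{3/2}$ |
| 4 | $\max\{p^2\sqrt r,\,pr^2\}$ | $p^2$ |
| 5 | successively $p^{5/2}\sqrt r,\ p^2r^2,\ p^{5/2}r,\ pr^3$, with changes at $r=p^{1/3},\,p^{1/2},\,p^{3/4}$ | $p^{5/2}$ |

In order three, arbitrary dependence costs nothing up to rank $\sqrt p$. For every $k\ge4$ we have $\theta^2\ge p^{k/2}\sqrt r$, since both $b_2$ and $a_3$ are at least this large.

Without a time limit, $\lambda^2\ge C(pr+r^{k-1})$ suffices. To see this, regard $\xi$ as a norm of the noise tensor and minimize $\xi(Y-X')$ over $X'$ of rank at most $r_i$ in each mode $i$. Then
$$\max_i\|\mathcal M_i(X-X')\|_{\rm op}=\xi(X-X')\le2\xi(Z),$$
so the column spaces of $X'$ form a warm start.

For example, take $k=4$ and $r=\sqrt p$. Exhaustive search succeeds at $\lambda^2\asymp p^{3/2}$. Polynomial time suffices at $p^2$ under independence, while the threshold under dependence is $p^{9/4}$. By (7) below, the hard instance has a covariance within relative operator-norm distance $O(p^{-1/4})$ of white noise.

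## 7. Conclusion

We have determined the threshold of tensor SVD under sub-Gaussian noise of unknown covariance, with a polynomial-time upper bound and a low-degree lower bound. Independence of the entries restores the white-noise threshold up to rank $\sqrt p$, for arbitrary singular subspaces.

Some questions remain. For independent entries and $r>\sqrt p$, we do not know whether $pr^{k-2}$ is optimal. Sparse multinomial noise has a sub-Gaussian parameter much larger than its variance, so the multinomial part of the problem in [18] is not settled here. A reduction from a standard hard problem to the instance of Theorem 5.1 would also be of interest.

## Appendix A. Proofs for Section 2

### A.1 Proof of Lemma 2.1

We use the tail form of Talagrand's comparison theorem [15, Theorem 4.1]. If a random vector $Z'$ satisfies the moment bound in (1) and $\mathcal S$ is a symmetric subset of the unit ball, then
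$$\mathbb P\Big\{\sup_{T\in\mathcal S}\langle Z',T\rangle>C\big(w(\mathcal S)+\sqrt u\big)\Big\}\le e^{-u}. \tag{4}$$

For fixed contractions $B_i$, the tensor $Z\times_{i\in K}B_i^\top$ satisfies this moment bound. The operator-norm unit ball of $\mathbb R^{p\times d}$ has a $\frac1{2k}$-net of size at most $(1+4k)^{pd}$. Apply (4) to every tuple of net points, with $u+|K|pd\log(1+4k)$ in place of $u$.

Let $f^*$ be the supremum in the lemma. By multilinearity, moving one $B_i$ to the net changes the value by at most $f^*/(2k)$. Hence $f^*$ is at most twice the maximum over the net. ∎

### A.2 Proof of Proposition 2.2

Apply Lemma 2.1 three times with $u=p+2$. The unit rank-one matrices of size $n_1\times n_2$ have width at most $\sqrt{n_1}+\sqrt{n_2}$. Increasing $u$ by $\log k$ accounts for the maximum over $i$.

For $\xi_0$, take $K=\varnothing$ and the rank-one unfoldings whose rows lie in the range of $P_{-i}$. For $\xi$, choose $B_l\in\mathbb R^{p\times d}$ with orthonormal columns whose range contains that of $A_l$. Then $\|\mathcal M_i(Z)A_{-i}\|_{\rm op}\le\|\mathcal M_i(Z)B_{-i}\|_{\rm op}$, so we take $K=[k]\setminus\{i\}$ and rank-one unfoldings. For $\omega$, take $K=[k]$ and the whole unit ball, whose width is at most $d^{k/2}$. ∎

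### A.3 Proof of Theorem 2.3

Suppose that $Q^t$ is a warm start. Write $S=\mathcal M_i(X)Q^t_{-i}$ and $E=\mathcal M_i(Z)Q^t_{-i}$. Since $S$ has rank at most $r_i$,
$$\|(I-Q_i^{t+1})S\|_{\rm op}\le\sigma_{r_i+1}(S+E)+\|E\|_{\rm op}\le2\|E\|_{\rm op}.$$
The rows of $\mathcal M_i(X)$ lie in the range of $P_{-i}$. On that space, $Q^t_{-i}$ preserves at least a fraction $2^{-(k-1)/2}$ of the norm. Therefore
$$\|(I-Q_i^{t+1})\mathcal M_i(X)\|_{\rm op}\le L\|E\|_{\rm op}\le L\xi. \tag{5}$$
The projectors $Q_i^{t+1}$ and $P_i$ have equal rank, so
$$\|Q_i^{t+1}-P_i\|_{\rm op}=\|(I-Q_i^{t+1})P_i\|_{\rm op}\le\varepsilon_{t+1}/\lambda\le1/(2k).$$
Thus $Q^{t+1}$ is again a warm start.

For $t\ge1$, telescope $Q^t_{-i}-P_{-i}$ into $k-1$ terms. Each has one factor $Q_l^t-P_l$, of rank at most $2r$ and norm at most $\varepsilon_t/\lambda$. This gives $\|E\|_{\rm op}\le\xi_0+k\xi\varepsilon_t/\lambda$, and the first inequality in (5) yields the recursion.

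Finally, $\|(\otimes_iQ_i^t)Z\|\le\omega(Z)$ and
$$\|X-(\otimes_iQ_i^t)X\|\le\sum_i\|(I-Q_i^t)\mathcal M_i(X)\|\le k\sqrt r\,\varepsilon_t.\qquad∎$$

## Appendix B. Proofs for Section 3

We use Wick's product formula [13, Chapter 3]. A product of Wick products is a sum over all partial pairings of the variables that have no pair inside a single factor. Each term is the product of the covariances of the pairs, times the Wick product of the unpaired variables. Only complete pairings contribute to the expectation.

### B.1 Proof of Lemma 3.1

Call the matrix $A$ and expand $\mathbb E\operatorname{tr}(AA^\top)^n$. The covariance of $(G_e)_{xy}$ and $(G_{e'})_{x'y'}$ is $\delta_{ee'}\delta_{xx'}\delta_{yy'}$. The contribution of a pairing $\pi$ therefore factors as $\alpha_\pi n_\pi$. Here $n_\pi\ge0$ counts the compatible matrix indices, and $\alpha_\pi$ is a complete contraction of $2n$ copies of $\alpha$.

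No copy of $\alpha$ is contracted with itself. Merge the copies two at a time, each time contracting all shared indices. Cauchy–Schwarz then gives $|\alpha_\pi|\le\|\alpha\|^{2n}$.

Adding the excluded pairings can only increase $\sum_\pi n_\pi$. For a single standard Gaussian matrix $G$, the sum over all pairings equals
$$\mathbb E\operatorname{tr}\big(G^{\otimes\nu}(G^{\otimes\nu})^\top\big)^n\le n^\nu\,\mathbb E\|G\|_{\rm op}^{2n\nu}\le(Cn)^{n\nu}.$$
The last step uses $\mathbb P\{\|G\|_{\rm op}>2\sqrt n+t\}\le e^{-t^2/2}$. Take $2n$-th roots. ∎

### B.2 Proof of Proposition 3.2

For $q=1$, take the matrices with Frobenius norm at most one and nuclear norm at most $\sqrt m$. The width is at most $\sqrt m(\sqrt p+\sqrt N)$.

**The set.** For $q\ge2$, put $h=\lfloor q/2\rfloor$, $n=p^h$ and $s=m^h$. Group $2h$ of the modes into two modes of size $n$. If $q$ is odd, one mode of size $p$ remains.

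Introduce indeterminates forming a tensor $T$ and symmetric $n\times n$ matrices $R_1,R_2$. For odd $q$, add a symmetric $p\times p$ matrix $R_0$. Let $S=R_1\otimes R_2$. Let $\Pi=S$ for even $q$ and $\Pi=R_0\otimes S$ for odd $q$, acting as the identity on $\mathbb R^N$. Impose
$$R_i^2=R_i,\qquad \operatorname{tr}R_0=m,\qquad \operatorname{tr}R_1=\operatorname{tr}R_2=s,\qquad \Pi T=T,\qquad \|T\|^2=1,$$
omitting $R_0$ when $q$ is even.

A degree-six pseudo-expectation $\widetilde{\mathbb E}$ is a linear functional on polynomials of degree at most six. It maps $1$ to $1$, is nonnegative on squares, and vanishes on multiples of the constraints. Let $\mathcal K_{q,m,N}$ be the set of all $\widetilde{\mathbb E}T$.

This set is a linear image of the feasible set of a semidefinite program of polynomial size. The feasible set is compact because the constraints fix the norms of $T$ and the $R_i$. The substitution $T\mapsto-T$ gives symmetry. Evaluation at an actual solution gives property 1, because a product of $h$ projectors of rank $m$ has rank $s$.

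Nonnegativity on squares implies, for vectors $f,g$ of polynomials of degree at most three and a constant matrix $B$,
$$\big|\widetilde{\mathbb E}f^\top Bg\big|\le\|B\|_{\rm op}\big(\widetilde{\mathbb E}\|f\|^2\ \widetilde{\mathbb E}\|g\|^2\big)^{1/2}. \tag{6}$$
In particular $\|\widetilde{\mathbb E}T\|\le1$. For a standard Gaussian tensor $G$, it also gives
$$\langle G,\widetilde{\mathbb E}T\rangle^2=\big(\widetilde{\mathbb E}\langle\Pi G,T\rangle\big)^2\le\widetilde{\mathbb E}\langle G,\Pi G\rangle.$$
We bound the right side uniformly in $\widetilde{\mathbb E}$ and then average over $G$.

Write $x=\operatorname{vec}R_1$ and $y=\operatorname{vec}R_2$, so that the constraints give $\|x\|^2=\|y\|^2=s$. For $n\times n$ matrices $B,B'$ we have the identity $\langle B,SB'\rangle=x^\top(B\otimes B')y$.

**Even $q$.** View $G$ as matrices $(G_a)_{a\le N}$. Then
$$\widetilde{\mathbb E}\langle G,\Pi G\rangle=Ns^2+\widetilde{\mathbb E}\,x^\top\Big(\sum_a:\!G_a\otimes G_a\!:\Big)y.$$
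By (6) and Lemma 3.1, the expected supremum is at most $Ns^2+Csn\sqrt N$, as required.

**Odd $q$.** View $G$ as matrices $G_{ai}$ with $a\le N$ and $i\le p$. Define the $p\times p$ matrix $H$ by $H_{il}=\sum_a:\!\langle G_{ai},SG_{al}\rangle\!:$. By (6),
$$\widetilde{\mathbb E}\langle G,\Pi G\rangle=Nms^2+\widetilde{\mathbb E}\langle R_0,H\rangle\le Nms^2+\big(m\,\widetilde{\mathbb E}\|H\|^2\big)^{1/2}.$$
Put
$$A_2=\sum_{a,i}:\!G_{ai}\otimes G_{ai}\!:,\qquad A_4=\sum_{a,b,i,l}:\!G_{ai}\otimes G_{al}\otimes G_{bi}\otimes G_{bl}\!:.$$
The product formula gives the polynomial identity
$$\|H\|^2=(x\otimes x)^\top A_4(y\otimes y)+2(p+1)\sum_{a,i}:\!\langle G_{ai},S^2G_{ai}\rangle\!:+\,Np(p+1)\operatorname{tr}S^2.$$
Indeed, every pair forces $a=b$. Pairing $G_{ai}$ with $G_{bi}$, or $G_{al}$ with $G_{bl}$, leaves a free index and contributes a factor $p$. Each of the two crossed pairs forces $i=l$ and contributes a factor one. The two complete pairings contribute $Np^2$ and $Np$.

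The constraints give $S^2=S$ and $\operatorname{tr}S=s^2$. Hence (6) yields
$$\widetilde{\mathbb E}\|H\|^2\le s^2\|A_4\|_{\rm op}+2(p+1)s\|A_2\|_{\rm op}+2Np^2s^2.$$
The coefficient arrays of $A_2$ and $A_4$ have norms $\sqrt{Np}$ and $Np$. By Lemma 3.1 and $n\ge p$, the right side has expectation at most $CNpn^2s^2$. Jensen's inequality now gives
$$w(\mathcal K_{q,m,N})^2\le Nms^2+C\sqrt{Npn^2}\sqrt{ms^2}.$$
Since $ms^2=m^q$ and $pn^2=p^q$, this is the claim. ∎

### B.3 Proof of Proposition 3.3

We first show that $w(\mathcal K_{q,m,N})^2\le Cm\theta^2$ for every $F$ and $m\le d$. We always have $Np^q\le p^k$ and $q\le j$, so
$$\sqrt{Np^q}\,m^{q/2}\le Cma_j.$$
If $q=j$, then $Nm^q\le p^{k-j}m^j\le Cmb_j$. If $q<j$, then $N=d^{k-q}$, so $Nm^q\le Cmr^{k-1}\le Cm\theta^2$ by (2). The extra term $mp$ for $q=1$ is also at most $m\theta^2$.

Apply Lemma 2.1 with $K=[k]\setminus F$ and $u=Cp$. Its remaining terms are $O(\sqrt{pr})=O(\theta)$. A union bound covers the at most $2^kp$ pairs $(F,m)$. Finally, (4) for the unit ball gives $\|Z\|\le Cp^{k/2}$. ∎

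### B.4 Proof of Proposition 3.4

**Coarse fit.** The truncated higher-order SVD satisfies $\|B-H_r(B)\|\le\sqrt k\|B-X\|$ for every $X$ of multilinear rank at most $r$ [5]. Hence $\|H_r(B)-X\|\le2\sqrt k\|B-X\|$.

Put $R=X-A$, $e=\|R\|$ and $\tau=\Delta\sqrt d$. The residual has rank at most $d$ in every mode, so $R/e\in\mathcal T_{[k],d}$ if $e>0$. Thus $v\ge\max\{e-\tau,0\}$, and the maximizer satisfies $\langle R,T\rangle\ge v-\tau$. It follows that
$$\|R-vT\|^2\le e^2-(v-\tau)^2+\tau^2\le4e\tau+\tau^2.$$
The next error is at most $2\sqrt k\sqrt{4e\tau+\tau^2}\le e/2+10k\tau$. The initial error is at most $2\sqrt k\,\Delta p^{k/2}$. Step 1 therefore ends with
$$e\le2\sqrt k\,\Delta+20k\Delta\sqrt{2r}\le31k\Delta\sqrt r.$$

**Corrections.** A violated test has $\langle X-A,T\rangle>\Delta\sqrt m$. Its update decreases $\|X-A\|^2$ by more than $m\Delta^2$. The error bound is therefore preserved, and the limit on the number of corrections is never reached. At termination,
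$$\langle X-A,T\rangle\le3\Delta\sqrt m\qquad\text{for all }F\ne\varnothing,\ m\le r,\ T\in\mathcal T_{F,m}(V).$$

**All directions are recovered.** If $d=p$, then $Q_i=I$ and we are done. Otherwise $d=2r$, and Weyl's inequality gives
$$\|(I-Q_i)\mathcal M_i(A)\|_{\rm op}\le\sigma_{r+1}(\mathcal M_i(A-X))\le31k\Delta.$$

Diagonalize $P_i(I-Q_i)P_i$ on the range of $P_i$, with orthonormal eigenvectors $u_a$. Let $m_i$ count the eigenvalues above $\frac12$. Let $W_i$ project onto the span of the corresponding vectors $(I-Q_i)u_a$. The vectors $(I-Q_i)u_a$ are pairwise orthogonal, so
$$\operatorname{rank}W_i=m_i,\quad W_iQ_i=0,\quad \operatorname{tr}(W_iP_i)\ge\tfrac12m_i,\quad P_i(Q_i+W_i)P_i\succeq\tfrac12P_i.$$

Suppose that $m=\max_im_i\ge1$, with the maximum attained at $i_0$. Let $\Pi$ act as $W_{i_0}$ in mode $i_0$ and as $Q_i+W_i$ in every other mode. Then
$$\|\Pi X\|^2\ge2^{-(k-1)}\|W_{i_0}\mathcal M_{i_0}(X)\|^2\ge2^{-k}m\lambda^2.$$
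On the other hand, $\|\Pi A\|\le\|W_{i_0}\mathcal M_{i_0}(A)\|\le31k\Delta\sqrt m$.

Expand $\Pi=\sum_{F\ni i_0}\Pi_F$, where $\Pi_F$ acts as $W_i$ on $F$ and as $Q_i$ off $F$. These projectors are mutually orthogonal. Every unit tensor in the range of $\Pi_F$ belongs to $\mathcal T_{F,m}(V)$, because $m_i\le m$ for all $i$. Hence $\|\Pi(X-A)\|^2\le9\cdot2^{k-1}m\Delta^2$.

The three estimates give $\lambda\le2^{k/2}(31k+3\cdot2^{k/2})\Delta$, contrary to the hypothesis. So every $m_i$ is zero, which is the warm-start condition. ∎

### B.5 Proof of Theorem 3.5

Intersect the events of Propositions 2.2 and 3.3. Proposition 3.4 supplies a warm start. By (2), $\xi\le C\theta$, so Theorem 2.3 applies and gives (3). The initializer solves $O(\log p+r^2)$ semidefinite programs of polynomial size. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Proposition 4.1

Put $\rho=\max\{r,\sqrt p\}$ and $\varphi_m=p\rho^{m-2}$, so that $\varphi_k=\varphi$. A *section* of order $m$ is obtained by fixing $k-m$ indices. There are at most $(p+1)^k$ sections $Y'=X'+Z'$, and each $X'$ has multilinear rank at most $r$.

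**Noise event.** For a section of order $m\ge2$ and a mode $i$, write $M=\mathcal M_i(X')$ and $E=\mathcal M_i(Z')$. Let $\Pi$ project onto the row space of $M$. We claim that, with probability at least $1-e^{-p}$, all sections and modes satisfy
$$\|\operatorname{offdiag}(EE^\top)\|_{\rm op}\le C\varphi_m,\qquad \|E\Pi\|_{\rm op}^2\le Cp,\qquad \omega(Z')^2\le C\varphi_{m+1}.$$
The last bound also holds for $m=1$, where $\omega(Z')=\|Z'\|$.

The second and third bounds follow from Lemma 2.1 as in Appendix A.2, with $u=Cp$. For $m\ge2$ we use $pr+r^m\le2\varphi_{m+1}$. For $m=1$ we apply (4) to the unit ball.

For the first bound, fix a unit vector $x$. The variable $\|E^\top x\|^2$ is a sum of $p^{m-1}$ independent variables of bounded sub-exponential norm. Bernstein's inequality and a $\frac14$-net of the sphere give
$$\|EE^\top-\mathbb E[EE^\top]\|_{\rm op}\le Cp^{m/2}\le C\varphi_m$$
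with failure probability $e^{-C'p}$, for any fixed $C'$. The expectation is diagonal, and removing a diagonal at most doubles the operator norm. A union bound proves the claim.

**Induction.** On this event we show that every section of order $m$ satisfies
$$\|\mathcal D_m(Y')-X'\|^2\le C\varphi_{m+1}.$$
For $m=1$ this is the bound on $\|Z'\|$.

Let $m\ge2$ and put $B_a=\mathcal D_{m-1}(Y'_{i,a})-X'_{i,a}$. This tensor has multilinear rank at most $2r$. By the induction hypothesis,
$$\Big|\|Z'_{i,a}-B_a\|^2-\|Z'_{i,a}\|^2\Big|\le2\omega(Z'_{i,a})\|B_a\|+\|B_a\|^2\le C\varphi_m.$$
Set $S=M+E\Pi$, which has rank at most $r$. Since
$$(M+E)(M+E)^\top=SS^\top+EE^\top-E\Pi E^\top,$$
we obtain $\zeta:=\|\widehat G_i-SS^\top\|_{\rm op}\le C\varphi_m$.

The $(r+1)$-st eigenvalue of $\widehat G_i$ is at most $\zeta$. Thus each unit vector $x$ with $Q_ix=0$ satisfies $\|S^\top x\|^2\le2\zeta$, and
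$$\|(I-Q_i)M\|_{\rm op}\le\sqrt{2\zeta}+\|E\Pi\|_{\rm op}\le C\sqrt{\varphi_m}.$$
As at the end of Appendix A.3,
$$\|\mathcal D_m(Y')-X'\|\le\omega(Z')+Cm\sqrt{r\varphi_m}\le C\sqrt{\varphi_{m+1}}.$$
This closes the induction. The operator-norm bound at $m=k$ is the proposition. ∎

### C.2 Proof of Theorem 4.2

Proposition 4.1 gives $\|(I-Q_i)P_i\|_{\rm op}^2\le C\varphi/\lambda^2\le\frac12$, so the projectors form a warm start. Proposition 2.2 and (2) give $\xi^2\le C\varphi$, and Theorem 2.3 applies. The recursion needs at most $k$ eigendecompositions of size $p$ for each section. ∎

## Appendix D. Proofs for Section 5

### D.1 Proof of Theorem 5.1

We construct the instance against the null law $N(0,I)$ and divide the observation by $\sqrt2$ at the end.

**Choice of level.** Let $j$ now be the least index in $\{2,\dots,k\}$ with $a_j\ge\theta^2$. It exists because $a_k\ge b_k$. We claim that $b_{j-1}\ge\theta^2$. If $j>2$, this follows from $a_{j-1}<\theta^2\le\max\{a_{j-1},b_{j-1}\}$. If $j=2$, it follows from $b_1\ge a_2$.

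**The prior.** Draw independent uniformly distributed rank-$r$ projectors $P_1,\dots,P_k$. With $G$ an independent standard Gaussian tensor, set
$$X=\sqrt\gamma\,(\otimes_iP_i)G.$$
The unfoldings of the core of $X/\sqrt\gamma$ are standard Gaussian $r\times r^{k-1}$ matrices. There is $c_0=c_0(k)>0$ such that all their least singular values exceed $c_0r^{(k-1)/2}$ with probability at least $0.99$. For large $r$, this follows from the Gaussian bound $\sigma_r\ge r^{(k-1)/2}-\sqrt r-t$, which fails with probability at most $e^{-t^2/2}$. For the finitely many other $r$, it follows from almost sure full rank. Take $\gamma=2\lambda_0^2/(c_0^2r^{k-1})$.

Put $\epsilon=r/p$ and $\bar P_i=P_i-\epsilon I$. Let $\bar P_J$ act as $\bar P_i$ on the modes in $J$ and as the identity elsewhere. Then
$$\otimes_iP_i=\sum_{J\subseteq[k]}\epsilon^{k-|J|}\bar P_J.$$
Define
$$\Sigma_0=I-\gamma\sum_{|J|<j}\epsilon^{k-|J|}\bar P_J,\qquad \Gamma=\gamma\sum_{|J|\ge j}\epsilon^{k-|J|}\bar P_J.$$
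Since $\|\bar P_J\|_{\rm op}\le1$,
$$\|\Sigma_0-I\|_{\rm op}\le2^k\gamma\epsilon^{k-j+1}\le C\lambda_0^2/b_{j-1}\le\tfrac12. \tag{7}$$
Use $\Sigma_0$ as the noise covariance. Conditional on the projectors, the observation has law $N(0,I+\Gamma)$. After division by $\sqrt2$, the signal and covariance satisfy the stated bounds.

**Hermite expansion.** Write $f(y)=\sum_{\nu\le D}\langle f_\nu,h_\nu(y)\rangle$, where the $f_\nu$ are symmetric and the $h_\nu$ are the Hermite tensors. The null variance of $f$ is $\sum_{\nu\ge1}\nu!\,\|f_\nu\|^2$.

For $Y\sim N(0,I+\Gamma)$ we have $\mathbb Ee^{\langle z,Y\rangle-\|z\|^2/2}=e^{\langle z,\Gamma z\rangle/2}$. So the odd Hermite tensors have mean zero, and $h_{2t}(Y)$ has mean $(2t-1)!!\operatorname{Sym}(\Gamma^{\otimes t})$. Let $\Gamma'$ be an independent copy of $\Gamma$. Cauchy–Schwarz and $((2t-1)!!)^2\le(2t)!$ give
$$(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2\le\operatorname{Var}_{\mathbb Q}f\sum_{1\le t\le D/2}\|\mathbb E\Gamma^{\otimes t}\|^2=\operatorname{Var}_{\mathbb Q}f\sum_{1\le t\le D/2}\mathbb E\langle\Gamma,\Gamma'\rangle^t. \tag{8}$$

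**Overlap.** Each $\bar P_i$ is traceless, so different sets $J$ are orthogonal and
$$\langle\Gamma,\Gamma'\rangle=\gamma^2\sum_{|J|\ge j}(\epsilon^2p)^{k-|J|}\prod_{i\in J}\langle\bar P_i,\bar P_i'\rangle.$$
Realize $P_i$ as the projector onto the range of a standard Gaussian $B\in\mathbb R^{p\times r}$. Rotation invariance gives $\mathbb E[BB^\top\mid P_i]=pP_i$. Given $P_i'$, the variable $\langle BB^\top,\bar P_i'\rangle$ is a centered Gaussian polynomial of degree two, with variance $2r\|\bar P_i'\|^2\le2r^2$. Gaussian hypercontractivity bounds its $L^D$ norm by $D-1$ times its $L^2$ norm [13, Chapter 5]. By conditional Jensen,
$$\|\langle\bar P_i,\bar P_i'\rangle\|_{L^D}\le2D\epsilon.$$
The modes are independent and $\epsilon^2p=\epsilon r$. Hence
$$\|\langle\Gamma,\Gamma'\rangle\|_{L^D}\le(4D)^k\gamma^2\epsilon^kr^{k-j}\le CD^k\big(\lambda_0^2/a_j\big)^2\le\eta^2/2.$$
The last sum in (8) is therefore at most $\sum_{t\ge1}(\eta^2/2)^t\le\eta^2$. ∎

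### D.2 Proof of Proposition 5.2

Reject $\mathbb Q$ when $\|(\otimes_i\widehat P_i)Y\|>\tau$, where $\tau=2^{-k/2-1}\sqrt r\,\lambda_0$. By Proposition 2.2 and the hypothesis on $\lambda_0$, we have $\omega(Z)<\tau$ with probability at least $1-e^{-p}$ under either law. On this event the test is correct under $\mathbb Q$.

Under $\mathbb P$, with probability at least $0.89$, both $\lambda(X)\ge\lambda_0$ and the estimator succeeds. In that case
$$\|(\otimes_i\widehat P_i)X\|\ge2^{-k/2}\|X\|\ge2\tau,$$
so the test is again correct when $\omega(Z)<\tau$. ∎
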